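\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{Theorem}{Theorem}
\newtheorem{Corollary}[Theorem]{Corollary}
\newtheorem{Lemma}[Theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{Remark}[Theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Sph}{\mathbb{S}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cG}{\mathcal{G}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\err}{err}

\begin{document}

\title{$M$-Estimation of Multivariate Scatter in Linear Time\\
and the Cost of Symmetrization}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We present a randomized algorithm for Tyler's estimator of scatter and the multivariate $t$ estimators whose speed depends neither on the configuration of the data nor on the starting point. If the sample size $n$ exceeds a fixed power of the dimension $q$, it reaches any accuracy $n^{-O(1)}$ with $O(nq^2)$ expected operations, the order of the cost of one sample covariance matrix. The main tool is a small surrogate distribution which reproduces the change of the gradient with small relative error on the whole parameter space. We then show that symmetrized estimators, although defined through all pairwise differences, can be computed to high accuracy with $n^{1+o(1)}$ operations if $q = o(\log n/\log\log n)$. In dimensions of order $\log n$, the symmetrized Tyler estimator requires essentially quadratic time unless the strong exponential time hypothesis fails.
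\end{abstract}

\section{Introduction}
\label{sec:intro}

Many multivariate methods can be protected against heavy tails by replacing the sample covariance matrix with an $M$-estimator of scatter. Standard choices are the estimator of Tyler~\cite{Tyler} and the multivariate $t$ estimators of Kent and Tyler~\cite{KT}. The price is computational. The covariance matrix of $n$ points in $\R^q$ takes $O(nq^2)$ operations, whereas an $M$-estimator takes this many operations per iteration. D\"umbgen, Nordhausen and Schuhmacher~\cite{DNS} reduced the number of iterations considerably with a partial Newton method. They prove convergence but give no bound on the number of iterations, and in their experiments this number grows as outliers move away from the bulk.

The problem is more serious for symmetrized estimators, which are needed when independent subvectors should yield a block-diagonal scatter matrix; see D\"umbgen~\cite{D98} and Nordhausen and Tyler~\cite{NT}. The algorithm in \cite{DNS} starts from a surrogate problem with only $n$ differences, but afterwards each iteration visits all $\binom n2$ pairs. Miettinen et al.~\cite{Miettinen} and D\"umbgen and Nordhausen~\cite{DN} avoid this cost by passing to a different, incomplete estimator.

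This leaves two questions. Can an $M$-estimator be computed for \emph{every} data set at the cost of a covariance matrix? And is the quadratic cost of a symmetrized estimator unavoidable? Let $\delta$ be the required bound on the norm of the gradient, as in \cite{DNS}. Assuming only that the estimator exists, we obtain the following answers.
\begin{itemize}
\item If $\delta \ge n^{-O(1)}$ and $n$ exceeds a fixed power of $q$, then $O(nq^2)$ expected operations suffice (Corollary~\ref{cor:linear}).
\item The complete symmetrized estimators can be computed with $n \, (q \log(n/\delta))^{O(q)}$ expected operations (Theorem~\ref{thm:symm}).
\item Under the strong exponential time hypothesis, no exponent below $2$ is possible for the symmetrized Tyler estimator in all dimensions $q = O(\log n)$ (Theorem~\ref{thm:lower}).
\end{itemize}

Earlier guarantees either restrict the data or are far from linear in $n$. Franks and Moitra~\cite{FM} and Lau and Ramachandran~\cite{LR} prove fast convergence of the fixed-point algorithm for elliptical samples. For arbitrary data, Tyler's equation has been studied under the names Forster transform and frame scaling. The algorithm of Jambulapati et al.~\cite{JLT} is almost linear in $n$, but its cost involves the logarithm of a condition number which may be arbitrarily large. Diakonikolas et al.~\cite{DTK} and Dadush and Ramachandran~\cite{DR} need no condition number. The better of their bounds is $O(n^3 \log(n/\delta))$ iterations, each involving all data. We use the algorithm of \cite{DR} as a subroutine, but only for small surrogate problems.

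An ordinary subsample of size $m$ approximates the gradient with an absolute error of order $m^{-1/2}$, so it is useful only at the start. Subsample objectives with a gradient correction, as in Jordan et al.~\cite{JLY}, can be used repeatedly, but their analysis rests on strong convexity. We construct a surrogate whose error at any parameter is a small fraction of the amount by which the true gradient has changed (Theorem~\ref{thm:surrogate}). It remains accurate along arbitrarily long and flat valleys of the target functional.

These are results about complexity. The upper bounds count exact arithmetic operations, and the powers of $q$ in the lower order terms are large. We do not claim that the algorithms, with the constants given here, would outperform those of \cite{DNS} at ordinary sample sizes.

Section~\ref{sec:problem} describes the estimators and the computational problem. Section~\ref{sec:analysis} contains the analytical tools, Section~\ref{sec:algorithms} the algorithms, and Section~\ref{sec:symm} the results on symmetrized estimators. All proofs are given in Section~\ref{sec:proofs}.

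\paragraph{Notation.}
Throughout $q \ge 2$, and $\Sph$ is the unit sphere of $\R^q$. We write $\|\cdot\|$ for the Euclidean and the Frobenius norm and $\preceq$ for the Loewner order. For a symmetric matrix $A$, the Moore--Penrose inverse is $A^+$, and $|A| := (A^2)^{1/2}$. The letter $M$ always denotes a symmetric, positive definite matrix. All measures have finite support, and $|R|$ is the total mass of $R$. The letter $C$ without subscript denotes universal constants.

\section{The $M$-estimators and the computational problem}
\label{sec:problem}

\subsection{The estimators}

Fix $\nu \ge 0$ and a distribution $Q$ on $\R^q$, where $Q(\{0\}) = 0$ if $\nu = 0$. We parametrize by the inverse $M = \Sigma^{-1}$ of the scatter matrix and define
\[
	\Psi_\nu(M,Q) := (\nu+q) \int \frac{M^{1/2} xx^\top M^{1/2}}{\nu + x^\top M x} \, Q(dx) ,
	\qquad
	\err_\nu(M,Q) := \|\Psi_\nu(M,Q) - I_q\| .
\]
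The $M$-functional of scatter solves $\Psi_\nu(M,Q) = I_q$. It is Tyler's functional if $\nu = 0$ and the $t_\nu$ functional if $\nu > 0$. Our only assumption on the input is:
\begin{equation}
\label{eq:exist}
	\Psi_\nu(M_*,Q) = I_q \quad\text{for some } M_* .
\end{equation}
It implies that the support of $Q$ spans $\R^q$. We call $M$ a \emph{$\delta$-solution} if $\err_\nu(M,Q) \le \delta$, and the target accuracy always satisfies $0 < \delta \le 1/2$. This is the stopping criterion of \cite{DNS}, where $\err_\nu$ appears as the norm of the gradient of the target functional. If $Q_B$ is the image of $Q$ under $x \mapsto B^{-1}x$, then
\[
	\err_\nu(M,Q_B) = \err_\nu(B^{-\top} M B^{-1}, Q) .
\]
So we may always standardize the data such that the current candidate is $I_q$.

For data $x_1,\ldots,x_n \in \R^q$, the scatter-only estimator corresponds to $Q = n^{-1} \sum_i \delta_{x_i}$. The location-scatter problem with $\nu \ge 1$ is the scatter-only problem for the points $(x_i,1) \in \R^{q+1}$ with parameter $\nu - 1$, see \cite{KT,DNS}, and needs no separate treatment. The symmetrized estimator corresponds to
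\begin{equation}
\label{eq:Qsymm}
	Q = \frac{1}{n(n-1)} \sum_{i \ne j} \delta_{x_i - x_j} .
\end{equation}

We drop the index $\nu$ if $\nu = 0$. In this case $\tr \Psi(M,Q) = q$ and $\err(M,Q) \le q$. Moreover, $\Psi$ is unaffected by rescaling $M$ or individual points, so $Q$ may be viewed as a distribution on $\Sph$. We use the same formula to define $\Psi(M,R)$ for finite measures $R$.

\begin{Remark}
The number of fixed-point iterations is not bounded in terms of $n$, $q$ and $\delta$. For $\nu = 0$ and the three points $(1,\pm\epsilon)$, $(0,1)$, one step maps $\Sigma = \diag(1,t)$ to a multiple of $\diag(1,(t+3\epsilon^2)/2)$. The gradient has norm at least $1/6$ as long as $t \ge 7\epsilon^2$. Starting from the matrix of second moments, the number of steps is therefore at least of order $\log(1/\epsilon)$.
\end{Remark}

\subsection{Operations, and a solver for small problems}
\label{subsec:solver}

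An operation is an exact arithmetic operation, a square root, a comparison, or the generation of a uniform random number. We use the following result of Dadush and Ramachandran~\cite[Theorems~1.3 and 2.4]{DR}. Let $y_1,\ldots,y_m$ span $\R^q$, let $c_1,\ldots,c_m > 0$ have sum $q$, and let $0 < \epsilon < 1$. With $m^{O(1)} \log(m/\epsilon)$ operations, their deterministic algorithm returns either a set $J$ with $\sum_{i \in J} c_i > \dim \mathrm{span}(y_i : i \in J)$, or numbers $z_i > 0$ such that
\[
	\sum_{i=1}^m (z_i \, y_i^\top M y_i - c_i)^2 \le \epsilon^2
	\quad\text{for}\quad M := \Bigl( \sum_{i=1}^m z_i y_i y_i^\top \Bigr)^{-1} .
\]
Put $Q := q^{-1} \sum_i c_i \delta_{y_i}$ and $v_i := M^{1/2} y_i/\|M^{1/2} y_i\|$. Then $\Psi(M,Q) - I_q = \sum_i (c_i - z_i y_i^\top M y_i) v_i v_i^\top$ has norm at most $\sqrt m \, \epsilon$.

Hence there is a routine $\mathrm{Solve}(Q,\epsilon)$ which stops after $m^{O(1)} \log(m/\epsilon)$ operations for any spanning distribution $Q$ with $m$ atoms. It returns an $\epsilon$-solution whenever
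\begin{equation}
\label{eq:feasible}
	Q(\mathbb V) \le \dim(\mathbb V)/q \quad\text{for all linear subspaces } \mathbb V \subset \R^q .
\end{equation}

\section{Analytical properties of $\Psi(\cdot,Q)$}
\label{sec:analysis}

\subsection{Reduction to Tyler's functional}

Approximate solutions may be averaged at little cost.

\begin{Lemma}
\label{lem:average}
Let $\nu = 0$, and let $Q$ be invariant under a finite group $\cG$ of orthogonal matrices. If $\err(M,Q) \le \delta$, then the average $\bar M$ of the matrices $UMU^\top$, $U \in \cG$, satisfies $\err(\bar M,Q) \le q\delta$.
\end{Lemma}

For $\nu > 0$ put $k := \lceil \nu \rceil + 1$ and $p := q+k$. Let $X \sim Q$, and let $\xi$ be independent of $X$ and uniform on the $2k$ signed standard basis vectors of $\R^k$. With $\mathcal L$ denoting the law, define a distribution on $\R^p$ by
\[
	Q^\nu := \frac{\nu+q}{p} \, \mathcal L(X, \sqrt\nu \, \xi) + \frac{k-\nu}{p} \, \mathcal L(0,\xi) .
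\]

\begin{Corollary}
\label{cor:t}
If $Q$ satisfies \eqref{eq:exist}, then Tyler's equation for $Q^\nu$ has a solution. If $\err(M,Q^\nu) \le \delta/p$, and $M_{11} \in \R^{q\times q}$ and $M_{22} \in \R^{k\times k}$ are the diagonal blocks of $M$, then
\[
	\err_\nu \bigl( k M_{11}/\tr(M_{22}), Q \bigr) \le \delta .
\]
\end{Corollary}

From now on $\nu = 0$ unless stated otherwise.

\subsection{Displacements}

When $I_q$ is replaced with $M$, a standardized direction $u \in \Sph$ moves to $M^{1/2}u/\|M^{1/2}u\|$. We measure this by the \emph{displacement}
\[
	D_M(u) := u^\top \Bigl| \frac{M}{u^\top M u} - I_q \Bigr| u \ \in \ [0,2] .
\]
It is the $\ell_1$-distance between the squared coordinates of the two directions in an eigenbasis of $M$. However far $M$ is from $I_q$, a small change of $\Psi$ forces most displacements to be small. The argument is that of Hamilton and Moitra~\cite{HM} for the Paulsen problem.

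\begin{Lemma}
\label{lem:displacement}
For any distribution $Q$ on $\Sph$ and any $M$,
\[
	\int D_M \, dQ \ \le \ \sqrt q \, \|\Psi(M,Q) - \Psi(I_q,Q)\| .
\]
\end{Lemma}

For a measure $R$ on $\Sph$ we need a version with a common normalizing constant,
\[
	\Lambda(M,R) := \min \Bigl( |R|, \ \inf_{c>0} \int u^\top |M/c - I_q| \, u \, R(du) \Bigr) .
\]
If $\Lambda(M,R)$ is much smaller than $|R|$, then the weights $1/(u^\top M u)$ are nearly constant under $R$. The next construction finds sets on which this happens, without knowledge of $M$.

Call $u,u' \in \Sph$ \emph{linked} if $(u^\top u')^2 \ge 1/(2q)$. Given a \emph{pilot sample} $s_1,\ldots,s_N \in \Sph$, go through it in order and declare a point to be an \emph{anchor} if it is linked to no previous anchor. Denote the anchors by $a_1,a_2,\ldots$. A point $u \in \Sph$ belongs to \emph{cell} $j$ if $a_j$ is the first anchor linked to it. Let
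\[
	C_j := \sum_{i \,:\, s_i \text{ in cell } j} s_i s_i^\top .
\]
We say that $u$ is \emph{covered} if it belongs to some cell $j$ and $uu^\top \preceq C_j$.

\begin{Lemma}
\label{lem:cells}
{\rm(a)} There are fewer than $2q$ anchors.

\noindent
{\rm(b)} If $u,s_1,\ldots,s_N$ are independent and identically distributed, then $u$ fails to be covered with probability at most $4q^2/(N+1)$.

\noindent
{\rm(c)} If $R$ is concentrated on $\{u \in \Sph : uu^\top \preceq q^2 C_j\}$ for some $j$, then for all $M$,
\[
	\Lambda(M,R) \ \le \ 17 q^3 N \, |R| \sum_{i=1}^N D_M(s_i) .
\]
\end{Lemma}

Part~(b) is a leave-one-out argument of the kind used by Clarkson~\cite{Clarkson}, G\"artner and Welzl~\cite{GW} and Cohen et al.~\cite{Cohen}. To apply part~(c), we must know that no $M$ moves the pilot points much more than an average point. Given a distribution $R$ on $\Sph$, call $u$ \emph{$K$-regular} if
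\[
	D_M(u) \le K \int D_M \, dR \quad\text{for all } M .
\]
The smallest such $K$ is the sensitivity of $u$ in the sense of Langberg and Schulman~\cite{LS}.

\begin{Lemma}
\label{lem:regular}
For $0 < \beta < 1$ let $K(\beta) := 68 q^3 \lceil 8q^2/\beta \rceil^2/\beta$. For any distribution $R$ on $\Sph$, a point drawn from $R$ is $K(\beta)$-regular with probability at least $1-\beta$.
\end{Lemma}

\subsection{Calibrated subsamples}

The following routine combines leverage sampling \cite{DMM} with exact matching of second moments, in the spirit of calibration in survey sampling \cite{DS}. Let $R \ne 0$ be a measure on $\Sph$, and let $0 < \theta,\beta \le 1/2$.

\paragraph{Routine $\mathrm{Compress}(R,\theta,\beta)$.}
Compute $S := \int uu^\top R(du)$ and $h(u) := u^\top S^+ u/\rank(S)$. Then $h$ is a probability density with respect to $R$. Draw
\[
	m := \bigl\lceil C q^2 \theta^{-2} \bigl( q^4 + \log(1/\beta) \bigr) \bigr\rceil
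\]
independent points $u_i$ from this density, and put
\[
	\widehat R := \frac1m \sum_{i=1}^m \frac{\delta_{u_i}}{h(u_i)} ,
	\qquad
	\Delta := S - (1-\theta) \int uu^\top \widehat R(du) .
\]
Abort if $\Delta$ is not positive semidefinite. Otherwise use a Cholesky factorization to write $\Delta = \sum_j \lambda_j z_j z_j^\top$ with at most $q$ unit vectors $z_j$ and $\lambda_j > 0$. Return
\[
	R' := (1-\theta) \widehat R + \sum_j \lambda_j \delta_{z_j} .
\]
By construction $\int uu^\top R'(du) = S$, and taking traces gives $|R'| = |R|$.

\begin{Lemma}
\label{lem:compress}
If $C$ is large enough, then with probability at least $1-\beta$ the routine does not abort and
\[
	\|\Psi(M,R') - \Psi(M,R)\| \ \le \ 4 q^{3/2} \theta \, \Lambda(M,R) \quad\text{for all } M .
\]
\end{Lemma}

\section{Algorithms}
\label{sec:algorithms}

In this section $Q = \sum_{i=1}^n w_i \delta_{x_i}$ is a distribution with weights $w_i \ge w > 0$, and
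\[
	L := \lceil \log_2(8/w) \rceil .
\]
For an empirical distribution, $w = 1/n$.

\subsection{Surrogate distributions}

\paragraph{Algorithm S.}
The input is $Q$, viewed as a distribution on $\Sph$, and a number $\eta \in (0,1)$. Put
\[
	N := 8q^2 , \qquad \beta := \frac{1}{8NL} , \qquad K := K(\beta) , \qquad
	\theta := \frac{\eta}{68 q^5 N^2 K L} ,
\]
and $R_1 := Q$. For $\ell = 1,\ldots,L$, as long as $R_\ell \ne 0$, do the following.
\begin{enumerate}
\item Draw a pilot sample of $N$ independent points from $R_\ell/|R_\ell|$. Compute its anchors and the matrices $C_j$.
\item Assign each covered atom of $R_\ell$ to the index $j$ of its cell. Let the \emph{stratum} $R_{\ell j}$ be the part of $R_\ell$ assigned to $j$, and let $R_{\ell+1}$ be the unassigned part.
\end{enumerate}
Abort if unassigned mass remains at the end. Otherwise return the sum $Q'$ of the measures $\mathrm{Compress}(R_{\ell j},\theta,\beta)$ over all nonzero strata, aborting if one of these calls does.

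\begin{Theorem}
\label{thm:surrogate}
With probability at least $1/2$, Algorithm~S returns a distribution $Q'$ such that
\begin{equation}
\label{eq:relative}
	\|\Psi(M,Q') - \Psi(M,Q)\| \ \le \ \eta \, \|\Psi(M,Q) - \Psi(I_q,Q)\|
	\quad\text{for all } M .
\end{equation}
Any output has at most $(qL)^C \eta^{-2}$ atoms. The expected number of operations is
\[
	O \Bigl( nq^2 \log \frac{2}{nw} + (qL)^C \eta^{-2} \Bigr) .
\]
\end{Theorem}

\begin{Remark}
\label{rem:rule}
The proof of \eqref{eq:relative} uses only two properties of step~2. Every covered atom is assigned to some index, and every atom $u$ assigned to $j$ satisfies $uu^\top \preceq q^2 C_j$. For symmetrized estimators we shall use another rule with these properties.
\end{Remark}

\subsection{Iterated surrogates}

The surrogate $Q'$ may violate \eqref{eq:feasible} slightly. To repair this, let $Q^\circ$ be the uniform distribution on the $2q$ points $(1,t,\ldots,t^{q-1})$, $t = 1,\ldots,2q$. Any $q$ of these points are linearly independent.

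\begin{Lemma}
\label{lem:step}
Suppose that $Q$ satisfies \eqref{eq:exist} and $e_0 := \err(I_q,Q) > 0$. Let $0 < \kappa \le 1/2$, $\eta := \kappa/(10q)$ and $\lambda := 4\eta e_0$. Let $Q'$ be a distribution such that
\begin{equation}
\label{eq:weak}
	\|\Psi(M,Q') - \Psi(M,Q)\| \ \le \ \eta \bigl( \err(M,Q) + 2e_0 \bigr)
	\quad\text{for all } M .
\end{equation}
Then $Q'' := (1-\lambda) Q' + \lambda Q^\circ$ satisfies \eqref{eq:feasible}, and
\[
	\err(M,Q'') \le \eta e_0 \quad\text{implies}\quad \err(M,Q) \le \kappa e_0 .
\]
\end{Lemma}

Condition \eqref{eq:weak} follows from \eqref{eq:relative} by the triangle inequality. Thus solving one surrogate problem reduces the true gradient by any prescribed factor.

\paragraph{Algorithm IS.}
In each round, standardize the data with the current candidate, construct a surrogate, and solve the repaired surrogate problem. Keep the result only if it achieves the reduction of Lemma~\ref{lem:step}. Table~\ref{tab:IS} gives the details.

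\begin{table}[ht]
\[
\begin{array}{|l|}
\hline
M \leftarrow \mathbf{AlgorithmIS}(Q,\delta,\kappa) \\[1ex]
B \leftarrow \text{any nonsingular matrix}, \quad \eta \leftarrow \kappa/(10q) \\
\mathbf{while} \ \err(I_q,Q_B) > \delta \ \mathbf{do} \\
\qquad e_0 \leftarrow \err(I_q,Q_B), \quad \lambda \leftarrow 4\eta e_0 \\
\qquad Q' \leftarrow \mathbf{AlgorithmS}(Q_B,\eta) \\
\qquad M \leftarrow \mathrm{Solve}\bigl( (1-\lambda) Q' + \lambda Q^\circ, \ \eta e_0 \bigr) \\
\qquad \mathbf{if} \ \text{both calls succeed and } \err(M,Q_B) \le \kappa e_0 \ \mathbf{then} \\
\qquad\qquad B \leftarrow BF, \ \text{where } FF^\top = M^{-1} \\
\qquad \mathbf{end~if} \\
\mathbf{end~while} \\[1ex]
\mathbf{return} \ (BB^\top)^{-1} \\
\hline
\end{array}
\]
\caption{Pseudo-code for iterated surrogates.}
\label{tab:IS}
\end{table}

\begin{Theorem}
\label{thm:main}
Let $Q$ satisfy \eqref{eq:exist}, and let $0 < \kappa \le 1/2$. From any starting point, Algorithm~IS terminates almost surely with a $\delta$-solution. The expected number of rounds is at most
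\[
	2 \Bigl\lceil \frac{\log(q/\delta)}{\log(1/\kappa)} \Bigr\rceil .
\]
Given the preceding rounds, the expected number of operations in a round is
\[
	O \Bigl( nq^2 \log \frac{2}{nw} + (qL/\kappa)^C \log(1/\delta) \Bigr) .
\]
\end{Theorem}

The first term does not depend on $\kappa$. Choosing for $\kappa$ a small negative power of $n$ answers the first question of the introduction.

\begin{Corollary}
\label{cor:linear}
Fix $\nu \ge 0$ and $\alpha > 0$. For any $n$ points in $\R^q$ whose empirical distribution satisfies \eqref{eq:exist}, a $\delta$-solution can be computed with
\[
	O \Bigl( \Bigl( 1 + \frac{\log(1/\delta)}{\log n} \Bigr)
		\bigl( nq^2 + n^\alpha q^C \log(1/\delta) \bigr) \Bigr)
\]
expected operations. The implied constant depends only on $\nu$ and $\alpha$. In particular, $O(nq^2)$ expected operations suffice if $n \ge q^{3C}$ and $\delta \ge n^{-A}$ for a fixed $A$.
\end{Corollary}

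Up to a constant factor, this is the cost of a single fixed-point step or of one evaluation of the stopping criterion.

\section{Symmetrized estimators}
\label{sec:symm}

Applied directly to \eqref{eq:Qsymm}, Algorithm~IS has cost quadratic in $n$. But it needs only second moments of the strata and a few random points from each. Both can be obtained without listing the pairs. We make the strata polyhedral, group the pairs by multidimensional divide-and-conquer (Bentley~\cite{Bentley}), and use a separable expansion of $\|x_i - x_j\|^{-2}$, as in fast multipole methods (Greengard and Rokhlin~\cite{GR}).

\begin{Theorem}
\label{thm:symm}
Fix $\nu \ge 0$. For any $n$ points in $\R^q$ such that \eqref{eq:Qsymm} satisfies \eqref{eq:exist}, a $\delta$-solution for \eqref{eq:Qsymm} can be computed with
\[
	n \, \bigl( q \log(n/\delta) \bigr)^{O(q)}
\]
expected operations. The implied constant depends only on $\nu$. The bound is $n^{1+o(1)}$ if $q = o(\log n/\log\log n)$ and $\log(1/\delta) \le (\log n)^{O(1)}$.
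\end{Theorem}

The next result indicates that this range of dimensions is nearly the largest possible. The strong exponential time hypothesis (SETH), in its randomized form, says that there is no $\epsilon > 0$ such that for every $k$, satisfiability of $k$-CNF formulas in $v$ variables can be decided in randomized time $O(2^{(1-\epsilon)v})$.

\begin{Theorem}
\label{thm:lower}
Let $\nu = 0$ and $\delta_n := \exp(-(\log n)^7)$. Under SETH, for every $\epsilon > 0$ there is a $c > 0$ with the following property. No algorithm computes a $\delta_n$-solution for \eqref{eq:Qsymm} in expected time $O(n^{2-\epsilon})$ for all data sets which satisfy \eqref{eq:exist} and $q \le c \log n$. This holds even for integer data with coordinates of size $q^{O(1)}$.
\end{Theorem}

Time refers here to the usual finite-precision machines, because SETH does. The proof is a reduction from the closest pair problem for binary vectors, and this reduction is equally valid for exact arithmetic. It recovers counts of distances from several kernel sums, an idea of Alman et al.~\cite{ACSS}. The new difficulty is that the estimator is affine equivariant and chooses its own metric, so the kernel cannot be varied by rescaling the data.

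\section{Proofs}
\label{sec:proofs}

\begin{proof}[\bf Proof of Lemma~\ref{lem:average}]
The inequality $\Psi(M,Q) \preceq (1+\delta) I_q$ is equivalent to
\[
	q \int \frac{(b^\top M x)^2}{x^\top M x} \, Q(dx) \ \le \ (1+\delta) \, b^\top M b
	\quad\text{for all } b \in \R^q .
\]
Since $(s,t) \mapsto s^2/t$ is convex for $t > 0$, these inequalities define a convex set of matrices $M$. It contains all $UMU^\top$, hence also $\bar M$. So the eigenvalues of $\Psi(\bar M,Q) - I_q$ are at most $\delta$, and their sum is $0$. Their sum of squares is therefore at most $(q-1)\delta^2 + (q-1)^2\delta^2 \le q^2\delta^2$.
\end{proof}

\begin{proof}[\bf Proof of Corollary~\ref{cor:t}]
For a positive definite $M_0 \in \R^{q\times q}$, the symmetry of $\xi$ gives
\[
	\Psi \bigl( \diag(M_0,I_k), Q^\nu \bigr) = \diag \bigl( \Psi_\nu(M_0,Q), \, s I_k \bigr) ,
\]
where $s$ is determined by the fact that the trace equals $p$. For $M_0 = M_*$ we obtain $s = 1$, which is the first assertion.

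The distribution $Q^\nu$ is invariant under signed permutations of the last $k$ coordinates. The average of $M$ over this group is a multiple of $\diag(M_0,I_k)$ with $M_0 = kM_{11}/\tr(M_{22})$. Now apply Lemma~\ref{lem:average} in dimension $p$ and consider the upper left block.
\end{proof}

\begin{proof}[\bf Proof of Lemma~\ref{lem:displacement}]
After a rotation, $M = \diag(m_1,\ldots,m_q)$ with $m_1 \ge \cdots \ge m_q$. The numbers
\[
	d_j(u) := u_j^2 \Bigl( \frac{m_j}{u^\top M u} - 1 \Bigr)
\]
have sum $0$. They are nonnegative up to some index and nonpositive afterwards. Hence all partial sums are nonnegative, and $D_M(u) = \sum_j |d_j(u)|$ is twice the largest one. Consequently
\[
	D_M(u) \ \le \ 2 \sum_{k=1}^q \sum_{j \le k} d_j(u) \ = \ \sum_{j=1}^q (q+1-2j) \, d_j(u) .
\]
The $j$-th diagonal entry of $\Psi(M,Q) - \Psi(I_q,Q)$ is $q \int d_j \, dQ$, and $\sum_j (q+1-2j)^2 \le q^3$. The assertion follows from the Cauchy--Schwarz inequality.
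\end{proof}

\begin{proof}[\bf Proof of Lemma~\ref{lem:cells}]
(a) If there are $k$ anchors, then $G := \sum_j a_j a_j^\top$ satisfies
\[
	k^2/q \ \le \ \tr(G^2) \ \le \ k + k(k-1)/(2q) .
\]
Thus $k \le 2q-1$.

(b) Consider a sequence $s_1,\ldots,s_{N+1}$ with its anchors, cells and matrices $C_j$. Call an index $i$ exceptional if $s_i$ is not covered by the sequence obtained by deleting the $i$-th term. Deleting a term which is not an anchor changes neither the anchors nor the cells. If such a term $s_i$ lies in cell $j$, it is thus exceptional only if $s_is_i^\top \not\preceq C_j - s_is_i^\top$, that is, if $s_i^\top C_j^+ s_i > 1/2$.

Within cell $j$, the numbers $s_i^\top C_j^+ s_i$ have sum $\rank(C_j) \le q$. Including its anchor, each cell therefore contains at most $2q$ exceptional indices, and there are at most $4q^2$ in total. For independent and identically distributed points, every index is exceptional with the same probability, and this is the probability in question.

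(c) We first compare linked points $u,u'$ with $c := u^\top M u < c' := u'^\top M u'$. Let $P$ be the spectral projection of $M$ for the eigenvalues in $[(c+c')/2,\infty)$, and let $t := (c'-c)/(2c')$. Then $|M/c - I_q| \succeq tP$ and $|M/c' - I_q| \succeq t(I_q - P)$. Hence
\[
	\frac{1}{2q} \ \le \ (u^\top u')^2
	\ \le \ \bigl( \|Pu\| + \|(I_q-P)u'\| \bigr)^2
	\ \le \ \frac{2}{t} \bigl( D_M(u) + D_M(u') \bigr) ,
\]
that is,
\begin{equation}
\label{eq:linked}
	1 - c/c' \ \le \ 8q \bigl( D_M(u) + D_M(u') \bigr) .
\end{equation}

Now let $T := \sum_i D_M(s_i)$. If $T > 1/(16q)$, the assertion follows from $\Lambda(M,R) \le |R|$. Otherwise put $c_j := a_j^\top M a_j$. For a pilot point $s$ in cell $j$, inequality \eqref{eq:linked} shows that $r := s^\top M s/c_j$ satisfies $r \le 2$ and $|r-1| \le 16qT$. Working in an eigenbasis of $M$, we obtain
\[
	s^\top |M/c_j - I_q| \, s \ \le \ r D_M(s) + |r-1| \ \le \ 17qT .
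\]
Summing over the cell gives $\tr(C_j |M/c_j - I_q|) \le 17qNT$. Since $\int uu^\top R(du) \preceq q^2 |R| \, C_j$, the assertion follows.
\end{proof}

\begin{proof}[\bf Proof of Lemma~\ref{lem:regular}]
For any $c > 0$, the triangle inequality in an eigenbasis of $M$ yields
\[
	D_M(u) \ \le \ |1 - u^\top M u/c| + u^\top |M/c - I_q| \, u \ \le \ 2 u^\top |M/c - I_q| \, u .
\]
Together with $D_M \le 2$ this gives $D_M(u) \le 2\Lambda(M,\delta_u)$.

Write $K = K(\beta)$. For each atom $u$ which is not $K$-regular, fix a matrix $M(u)$ with $D_{M(u)}(u) > K \int D_{M(u)} \, dR$. Let $N := \lceil 8q^2/\beta \rceil$, and draw $u,s_1,\ldots,s_N$ independently from $R$. By Lemma~\ref{lem:cells}(b), $u$ is uncovered with probability at most $\beta/2$. If $u$ is covered and not $K$-regular, then Lemma~\ref{lem:cells}(c) implies
\[
	\sum_{i=1}^N D_{M(u)}(s_i) \ \ge \ \frac{D_{M(u)}(u)}{34 q^3 N} \ > \ 0 .
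\]
Given an irregular $u$, the sum on the left has expectation less than $N D_{M(u)}(u)/K$. By Markov's inequality, the displayed event has conditional probability at most $34q^3N^2/K = \beta/2$.
\end{proof}

\begin{proof}[\bf Proof of Lemma~\ref{lem:compress}]
Let $\mathcal F$ be the family of functions
\[
	f(u) = (b^\top u)^2 \Bigl( \frac{\alpha}{u^\top M u} + \alpha' \Bigr) , \qquad u \in \Sph ,
\]
with arbitrary $b \in \R^q$, $\alpha,\alpha' \in \R$ and $M$. On the support of $R$ we have $h > 0$, and the inequality $t < f(u)/h(u)$ is equivalent to
\[
	(b^\top u)^2 \bigl( \alpha \|u\|^2 + \alpha' u^\top M u \bigr) - t \, h(u) \, u^\top M u \ > \ 0 .
\]
As a function of $(u,t)$, the left hand side lies in a fixed vector space of dimension at most $2q^4$. So the subgraphs of the functions $f/h$ have VC dimension at most $2q^4$.

For a class of functions bounded by $1$ whose subgraphs have VC dimension $V \ge 1$, the expected maximal deviation of sample means from expectations is at most $C\sqrt{V/m}$; see \cite[Theorems~2.6.7 and 2.14.1]{VW}. By the bounded differences inequality and the choice of $m$, with probability at least $1-\beta$,
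\begin{equation}
\label{eq:VC}
	\Bigl| \int f \, d(\widehat R - R) \Bigr| \le \theta/q
	\quad\text{for all } f \in \mathcal F \text{ with } |f| \le h \text{ on the support of } R .
\end{equation}
Assume that \eqref{eq:VC} holds. Every atom $u$ of $R$ lies in the range of $S$, so
\[
	uu^\top \ \preceq \ (u^\top S^+ u) \, S \ \preceq \ q h(u) S .
\]
Suppose that $f \in \mathcal F$ and $|f(u)| \le u^\top W u$ on $\Sph$ for some $W \succeq 0$. Then $|f| \le q \tr(WS) \, h$ on the support of $R$. Since $\mathcal F$ is closed under scalar multiplication,
\begin{equation}
\label{eq:W1}
	\Bigl| \int f \, d(\widehat R - R) \Bigr| \ \le \ \theta \tr(WS) .
\end{equation}
With $f(u) = (b^\top u)^2$ and $W = bb^\top$ this shows that $\int uu^\top \widehat R(du)$ lies between $(1-\theta)S$ and $(1+\theta)S$. Thus $0 \preceq \Delta \preceq 2\theta S$, and the routine does not abort. Writing
\[
	R' - R = (1-\theta)(\widehat R - R) - \theta R + \sum_j \lambda_j \delta_{z_j} ,
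\]
we conclude for all $f$ and $W$ as in \eqref{eq:W1} that
\begin{equation}
\label{eq:W2}
	\Bigl| \int f \, d(R' - R) \Bigr| \ \le \ 2\theta \tr(WS) + \tr(W\Delta) \ \le \ 4\theta \tr(WS) .
\end{equation}

Fix $M$ and $b \in \Sph$. Let $f_0(u) := (b^\top M^{1/2} u)^2/(u^\top M u) \in [0,1]$, so that
\[
	b^\top \bigl( \Psi(M,R') - \Psi(M,R) \bigr) b = q \int f_0 \, d(R'-R) .
\]
Inequality \eqref{eq:W2} with $W = I_q$ bounds the modulus of the integral by $4\theta|R|$. For $c > 0$ consider also
\[
	f_c(u) := f_0(u) - (b^\top M^{1/2} u)^2/c = f_0(u) \, (1 - u^\top M u/c) .
\]
Since $R$ and $R'$ have the same second moments, $\int f_0 \, d(R'-R) = \int f_c \, d(R'-R)$. Moreover, $f_c \in \mathcal F$, and \eqref{eq:W2} applies to $f_c$ with $W = |M/c - I_q|$. Hence the operator norm of $\Psi(M,R') - \Psi(M,R)$ is at most $4q\theta\Lambda(M,R)$. The Frobenius norm is at most $\sqrt q$ times as large.
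\end{proof}

\begin{proof}[\bf Proof of Theorem~\ref{thm:surrogate}]
By Lemma~\ref{lem:cells}(b), the expectation of $|R_{\ell+1}|$ given $R_\ell$ is at most $|R_\ell|/2$. Thus $|R_{\ell+1}|$ has expectation at most $2^{-\ell}$. Each of the following events has probability at most $1/8$:
\begin{itemize}
\item $R_{L+1} \ne 0$, because this implies $|R_{L+1}| \ge w$;
\item for some $\ell$, a pilot point is not $K$-regular for $R_\ell/|R_\ell|$, by Lemma~\ref{lem:regular};
\item the conclusion of Lemma~\ref{lem:compress} fails for one of the at most $2qL \le NL$ strata.
\end{itemize}
Suppose that none of them occurs. Fix any $M$, and let $T_\ell$ be the sum of $D_M$ over the $\ell$-th pilot sample. Regularity gives
\[
	|R_\ell| \, T_\ell \ \le \ NK \int D_M \, dR_\ell \ \le \ NK \int D_M \, dQ .
\]
The strata add up to $Q$. Therefore Lemmas~\ref{lem:compress}, \ref{lem:cells}(c) and \ref{lem:displacement} yield
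\begin{align*}
	\|\Psi(M,Q') - \Psi(M,Q)\|
	&\le 4q^{3/2}\theta \sum_{\ell,j} \Lambda(M,R_{\ell j})
	\ \le \ 68 q^{9/2} \theta N \sum_\ell |R_\ell| \, T_\ell \\
	&\le 68 q^5 \theta N^2 K L \, \|\Psi(M,Q) - \Psi(I_q,Q)\| ,
\end{align*}
which is \eqref{eq:relative}.

The output has at most $2qL(m+q) \le (qL)^C\eta^{-2}$ atoms. Once the matrices $C_j$ are factorized, step~2 takes $O(q^2)$ operations per atom of $R_\ell$, because one computes fewer than $2q$ inner products and tests a single matrix $C_j$. The expected number of atoms of $R_\ell$ is at most $\min(n, 2^{1-\ell}/w)$, and these bounds have sum $O(n \log(2/(nw)))$. Computing $S$ and $h$ for all strata takes $O(nq^2 + q^4L)$ operations. After cumulative weights have been tabulated, a random draw costs $O(\log n) = O(L)$. The remaining work is therefore $O((qL)^C\eta^{-2})$.
\end{proof}

\begin{proof}[\bf Proof of Lemma~\ref{lem:step}]
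Note that $\eta \le 1/40$, and $\lambda \le 1/5$ because $e_0 \le q$. Applying \eqref{eq:weak} to $M_*$ gives $\Psi(M_*,Q') \preceq (1+\lambda/2) I_q$. Let $\mathbb V$ be a subspace of dimension $k < q$, and let $P$ be the orthogonal projection onto $M_*^{1/2}\mathbb V$. Then
\[
	q Q'(\mathbb V) \ \le \ \tr \bigl( P \Psi(M_*,Q') \bigr) \ \le \ (1+\lambda/2) k ,
	\qquad q Q^\circ(\mathbb V) \ \le \ k/2 .
\]
Hence $qQ''(\mathbb V) \le (1 - \lambda^2/2) k$, which proves \eqref{eq:feasible}.

For any $M$ we have $\|\Psi(M,Q'') - \Psi(M,Q')\| \le 2q\lambda = 8q\eta e_0$. If $\err(M,Q'') \le \eta e_0$, it follows that
\[
	\err(M,Q) \ \le \ \eta e_0 + 8q\eta e_0 + \eta \bigl( \err(M,Q) + 2e_0 \bigr) .
\]
Thus $\err(M,Q) \le (8q+3)\eta e_0/(1-\eta) \le 10q\eta e_0 = \kappa e_0$.
\end{proof}

\begin{proof}[\bf Proof of Theorem~\ref{thm:main} and Corollary~\ref{cor:linear}]
By Theorem~\ref{thm:surrogate} and Lemma~\ref{lem:step}, each round is accepted with conditional probability at least $1/2$. The initial error is at most $q$, and each accepted round multiplies the error by at most $\kappa$. This gives the bound on the number of rounds.

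Standardizing the data and evaluating $\err$ takes $O(nq^2)$ operations; Cholesky factors suffice for this. The input of Solve has at most $(qL/\kappa)^C$ atoms, and the required accuracy is $\eta e_0 > \eta\delta$. So the cost of a round follows from Theorem~\ref{thm:surrogate} and Section~\ref{subsec:solver}.

For the corollary with $\nu = 0$, take $w = 1/n$ and $\kappa = \min(1/2, n^{-\alpha/(2C)})$. Then $(L/\kappa)^C = O(n^\alpha)$. Since $q \le n$, the expected number of rounds is $O(1 + \log(1/\delta)/\log n)$. The expected total cost is at most this number times the bound on the conditional cost of a round.

For $\nu > 0$ we apply the algorithm to $Q^\nu$ with accuracy $\delta/p$ and use Corollary~\ref{cor:t}. Here $p = O(q)$, there are $2k(n+1)$ weighted points, and each weight is at least $c(\nu)/n$ for some $c(\nu) > 0$. So the same bound holds. The last assertion of the corollary follows with $\alpha = 1/2$.
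\end{proof}

\begin{proof}[\bf Proof of Theorem~\ref{thm:symm}]
Let $\nu = 0$ at first. We implement Algorithm~IS with $\kappa = 1/4$, so $\eta = 1/(40q)$ and $L = O(\log n)$. Standardization is applied to the $n$ points themselves. Call a quantity \emph{small} if it is at most $n (q\log(n/\delta))^{O(q)}$.

\smallskip
\emph{Step 1: Blocks.}
A block is a product $\cA \times \cB$ of two lists of at most $n$ points each, together with a weight $\omega$. It represents the measure $\omega \sum_{a \in \cA, b \in \cB} \delta_{a-b}$, and its size is $\#\cA + \#\cB$.

Given real numbers $f(a)$ and $g(b)$, a block can be \emph{split} into blocks on which the sign of $f(a) - g(b)$ is constant, with $0$ counted as a sign. To do so, divide both lists into the points below, at and above the median of all these numbers. On seven of the nine resulting products the sign is constant. The other two have at most half the size and are treated recursively. The total size and the cost are $O(\log n)$ times the original size.

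Splitting by the indices of the observations and discarding the sign $0$, we represent $Q$ by blocks of total size $O(n\log n)$.

\smallskip
\emph{Step 2: Many linear forms at once.}
Consider $H$ linear forms on $\R^q$, including the coordinates. We claim that $Q$ can be represented, at cost $n(H\log n)^{O(q)}$, by blocks on each of which all these forms have constant sign at $a-b$.

The sets on which all signs are constant are the faces of a central hyperplane arrangement, and their closures are pointed cones. Choose a point in each nonzero face. For each chain of such faces, ordered by inclusion of closures, take the relatively open cone spanned by the chosen points. These simplicial cones form the barycentric subdivision. They partition $\R^q \setminus \{0\}$, and each lies in one face.

The linear spans along a maximal chain form a flag of subspaces, each obtained from the next larger one by intersection with one of the hyperplanes. There are at most $H^q$ such flags. Given the flag, each face of the chain has two possible successors. Hence there are at most $(2H)^q$ maximal chains and at most $(4H)^q$ cones.

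The cones can be listed with $H^{O(q)}$ operations. Indeed, the rays are found by intersecting $q-1$ hyperplanes. A point in each face of dimension $k+1$ arises by adding a point of a ray to the chosen point of a face of dimension $k$. Faces are identified and compared by their sign vectors.

Each simplicial cone is described by the signs of $q$ linear forms. For each cone separately, we split the initial blocks $q$ times and keep the blocks inside it. This proves the claim.

\smallskip
\emph{Step 3: Polyhedral strata.}
In step~2 of Algorithm~S write $C_j = F_jF_j^\top$, where $F_j$ has full column rank, and let $G_j := (F_j^\top F_j)^{-1}F_j^\top$. Assign a difference $z$ to the first $j$, if any, such that
\begin{equation}
\label{eq:poly}
	F_jG_jz = z \quad\text{and}\quad \|G_jz\|_\infty \le \sqrt q \, \|z\|_\infty .
\end{equation}
For $u = z/\|z\|$ and $t > 0$, the relation $uu^\top \preceq t^2C_j$ holds if and only if $F_jG_jz = z$ and $\|G_jz\| \le t\|z\|$. So \eqref{eq:poly} follows from $uu^\top \preceq C_j$ and implies $uu^\top \preceq q^2C_j$. Thus Remark~\ref{rem:rule} applies.

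Condition \eqref{eq:poly} is determined by the signs of the $O(q^2)$ forms $(F_jG_jz - z)_i$ and $(G_jz)_i \pm \sqrt q \, z_k$. All strata and remainders in one round are therefore determined by $H = O(q^3L)$ forms. After each pilot sample we apply Step~2 afresh to all forms found so far in this round. At small cost this represents each $R_{\ell j}$ and $R_{\ell+1}$ by blocks. To draw a pilot point, choose a block with probability proportional to its mass, and then choose $a$ and $b$ uniformly.

\smallskip
\emph{Step 4: Second moments and leverage sampling.}
On each block, the vector $\sigma$ of coordinate signs of $z = a-b$ is constant, so $\|z\|_1 = \sigma^\top a - \sigma^\top b > 0$. With $\mu := \max_{b \in \cB} \sigma^\top b$ we may write
\[
	\|z\|_1 = f(a) + g(b) , \qquad f(a) := \sigma^\top a - \mu > 0 , \quad g(b) := \mu - \sigma^\top b \ge 0 .
\]
Split once more by the sign of $f(a) - g(b)$. On each resulting block, $r := 2\max(f(a),g(b))$ is a function of $a$ alone or of $b$ alone, and
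\[
	1/(4q) \ \le \ \|z\|^2/r^2 \ \le \ 1 .
\]
Let $\gamma := \eta\delta/(20q)$ and $J := \lceil 4q\log(1/\gamma) \rceil$. Multiply the weight of each pair by
\[
	1 - (1 - \|z\|^2/r^2)^J \ \in \ [1-\gamma,1] .
\]
This turns a stratum $R$ into a measure $\widetilde R$ with $(1-\gamma)R \le \widetilde R \le R$. For a symmetric matrix $W$, the pair $(a,b)$ contributes
\begin{equation}
\label{eq:separable}
	\omega \, \frac{z^\top W z}{r^2} \sum_{i=0}^{J-1} \Bigl( 1 - \frac{\|z\|^2}{r^2} \Bigr)^i
\end{equation}
to $\int u^\top W u \, \widetilde R(du)$.

Suppose that $r$ depends on $a$ only; the other case is symmetric. For fixed $a$, expression \eqref{eq:separable} is a polynomial of degree at most $2J$ in $b$. We tabulate the sums over $\cB$ of all monomials of at most this degree. Then the sum of \eqref{eq:separable} over $b \in \cB$ costs $J^{O(q)}$ operations for each $a$. Thus the second moment matrix $S$ of $\widetilde R$ is obtained exactly at small cost.

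Taking $W = S^+$, we can also sample exactly from the density used by Compress. We choose first the block, then $a$, then $b$, each time with probability proportional to the corresponding sum of \eqref{eq:separable}. One draw has small cost, and a round needs only $(q\log n)^{O(1)}$ draws.

\smallskip
\emph{Step 5: The iteration.}
We compress the measures $\widetilde R_{\ell j}$ in place of $R_{\ell j}$. The missing mass, at most $\gamma$, is put on an arbitrary unit vector. Since $\widetilde R_{\ell j} \le R_{\ell j}$, the proof of Theorem~\ref{thm:surrogate} gives, with probability at least $1/2$,
\[
	\|\Psi(M,Q') - \Psi(M,Q)\| \ \le \ \eta \, \|\Psi(M,Q) - \Psi(I_q,Q)\| + 2q\gamma
	\quad\text{for all } M .
\]
Applying Steps~2 and 4 to $Q$ itself yields an approximation $\tilde e$ of $e_0$ with $|\tilde e - e_0| \le q\gamma$. We stop as soon as $\tilde e \le \delta/2$, and then $e_0 \le \delta$. Otherwise $\bar e := \tilde e + q\gamma$ satisfies $e_0 \le \bar e \le 1.1\,\tilde e$ and $2q\gamma \le \eta\bar e$. So \eqref{eq:weak} holds with $\bar e$ in place of $e_0$.

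The proof of Lemma~\ref{lem:step} uses only \eqref{eq:weak} and $0 < \lambda < 1$. Since $\bar e \le 2q$, it remains valid with $\bar e$ in place of $e_0$ throughout. With probability at least $1/2$, the new candidate therefore has error at most $\bar e/4$, and its approximate error is at most $\bar e/4 + q\gamma \le \tilde e/2$. We accept a candidate if and only if its approximate error is at most $\tilde e/2$. The expected number of rounds is then $O(\log(q/\delta))$. Each call of Solve costs $(q\log n)^{O(1)}\log(1/\delta)$, so the total expected cost is small.

Finally let $\nu > 0$. The distribution $Q^\nu$ consists of the differences $(x_i,\sqrt\nu\,\xi) - (x_j,0)$ with $i \ne j$ and of $2k$ further points. It is represented by blocks of total size $O(n\log n)$, and its weights are at least $c(\nu)/n^2$. The preceding argument applies in dimension $p = O(q)$, and Corollary~\ref{cor:t} completes the proof.
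\end{proof}

\begin{proof}[\bf Proof of Theorem~\ref{thm:lower}]
In the closest pair problem we are given two sets $\cA,\cB \subset \{0,1\}^d$ of $m$ vectors each and must find the minimum of $\|a-b\|^2$ over $a \in \cA$, $b \in \cB$. Alman and Williams~\cite{AW} showed that SETH fails if there is an $\epsilon > 0$ such that, for every constant $c$, this problem can be solved in time $O(m^{2-\epsilon})$ for $d \le c\log m$. We may assume that $\cA \cap \cB = \emptyset$, since this can be checked by sorting. Appending zeros, we may also assume that $d \ge 16$ is a power of $2$.

\smallskip
\emph{Step 1: The data sets.}
Index the coordinates of $\R^d$ by a vector space over $\mathbb F_2$. The maps
\[
	(x_j)_j \ \mapsto \ \pm \bigl( (-1)^{\langle t,j\rangle} x_{j+s} \bigr)_j ,
\]
with $s,t$ in that space, form a group $\cG$ of $2d^2$ signed permutation matrices. Let $q := d+1$, and let $\cG$ act on the first $d$ coordinates of $\R^q$. Averaging a symmetric matrix over $\cG$ gives a matrix of the form $\diag(\alpha I_d,\alpha')$. Indeed, the signs remove the off-diagonal entries, and the shifts equalize the first $d$ diagonal entries.

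Let $v \in \R^d$ have the entries $4d, 8d, \ldots, 4d^2$, and put $Z := 100d^5$. Consider the $n' := 4d^2m$ points
\[
	(U(v+a),0) , \quad (U(v+b),1) \qquad (U \in \cG, \ a \in \cA, \ b \in \cB) .
\]
For $U \ne U'$ we have $\|Uv - U'v\| \ge 4d$. So the points are distinct, and
\[
	\|U(v+a) - U'(v+b)\| \ \ge \ 4d - 2\sqrt d \ > \ \sqrt d \quad\text{if } U \ne U' .
\]
Let $N_k$ be the number of tuples $(U,U',a,b)$ with $\|U(v+a) - U'(v+b)\|^2 = k$. These squared distances, as well as the squared norms of $v+a$ and $v+b$, are integers in $[1,Z]$. The answer to the closest pair problem is the smallest $k$ with $N_k > 0$.

For each $\tau \in \{2,\ldots,Z+1\}$, add the single point $(0,\tau)$. This gives a data set of size $n = n'+1$ with a $\cG$-invariant symmetrized distribution $Q^{(\tau)}$. Put $N := \binom n2 \in [n'^2/2, n'^2]$.

\smallskip
\emph{Step 2: What a solution reveals.}
For $M_t := \diag(tI_d,1)$, the matrix $\Psi(M_t,Q^{(\tau)})$ is $\cG$-invariant. Its last diagonal entry is $(q/N)(F(t) + G_\tau(t))$, where
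\[
	F(t) := \sum_{k=1}^Z \frac{N_k}{1+tk} , \qquad
	G_\tau(t) := \sum_{(y,s)} \frac{(\tau-s)^2}{(\tau-s)^2 + t\|y\|^2} ,
\]
and $(y,s)$ runs through the $n'$ original points. Since $\sum_k N_k = n'^2/4$, this entry exceeds $1$ for small $t$. It tends to $0$ as $t \to \infty$, so it equals $1$ for some $t$. The trace is $q$, hence $\Psi(M_t,Q^{(\tau)}) = I_q$ for this $t$. Thus \eqref{eq:exist} holds.

Let $\delta \le 1/(100NZ^5)$. From a $\delta$-solution for $Q^{(\tau)}$, Lemma~\ref{lem:average} produces a number $t_\tau > 0$ such that
\begin{equation}
\label{eq:reveal}
	\bigl| F(t_\tau) + G_\tau(t_\tau) - N/q \bigr| \ \le \ N\delta .
\end{equation}
The function $G_\tau$ has only $n'$ terms and can be evaluated directly. So we learn $F(t_\tau)$ up to an error of $N\delta$.

\smallskip
\emph{Step 3: The numbers $t_\tau$ are separated.}
We have $\delta \le 1/(2q)$, $0 \le G_\tau \le n'$ and $n' \ge 8q$. Hence \eqref{eq:reveal} implies
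\[
	\frac{n'^2}{8q} \le F(t_\tau) \le \frac{2n'^2}{q} ,
	\qquad\text{whereas}\qquad
	\frac{n'^2}{4(1+tZ)} \le F(t) \le \frac{n'^2}{4t} \quad\text{for all } t > 0 .
\]
Since $16 \le q \le Z/2$, it follows that $1/Z \le t_\tau \le Z$. For $t$ in this interval, $t\|y\|^2 \in [1/Z,Z^2]$. If $\tau < \tau'$, each term of $G_{\tau'}(t) - G_\tau(t)$ is therefore at least $Z^{-1}(5Z^2)^{-2}$. On the other hand, $F + G_\tau$ has Lipschitz constant at most $NZ$. Comparing \eqref{eq:reveal} for $\tau$ and $\tau'$ gives
\[
	\frac{1}{25Z^5} \ \le \ G_{\tau'}(t_{\tau'}) - G_\tau(t_{\tau'})
	\ \le \ 2N\delta + NZ \, |t_\tau - t_{\tau'}| .
\]
Thus $|t_\tau - t_{\tau'}| \ge 1/(50NZ^6)$.

\smallskip
\emph{Step 4: Interpolation.}
The function $P(t) := F(t) \prod_{k=1}^Z (1+tk)$ is a polynomial of degree less than $Z$, and
\[
	N_k = P(-1/k) \Big/ \prod_{j \ne k} (1 - j/k) .
\]
We know $P$ at the $Z$ points $t_\tau$ up to an error of $N\delta(2Z^2)^Z$. Lagrange interpolation at $-1/k$ multiplies this error by at most $Z(100NZ^7)^Z$, and the last denominator has modulus at least $Z^{-Z}$. So each integer $N_k$ is determined up to an error of $\delta(NZ)^{O(Z)}$.

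If $d = O(\log m)$, then $(NZ)^{O(Z)} = \exp(O((\log n)^6))$. For $\delta = \delta_n$ and large $m$, all $N_k$ are thus recovered exactly. The same bounds show that these computations may be carried out with $(\log n)^{O(1)}$ bits of precision.

The reduction solves $Z = O((\log m)^5)$ estimation problems, each with $n = O(m(\log m)^2)$ points in dimension $O(\log n)$. Its remaining cost is $m(\log m)^{O(1)}$. If the theorem failed for some $\epsilon \in (0,1)$, closest pairs could be found in expected time $O(m^{2-\epsilon/2})$ for every constant $c$ and $d \le c\log m$. This contradicts SETH.
\end{proof}

\end{document}
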